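# The Capacity of Arbitrary Classical-Quantum Compound Channels and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound channel describes a transmission line whose noise is fixed but known to neither party. We determine the capacity of every memoryless classical-quantum compound channel with separable output space under an additive input cost constraint, with no assumption on the set of channels. It is the worst-case mutual information of a receiver who holds unmeasured pilot outputs, in the limit of many pilots. We bring this formula into single-letter form in two cases. If the output spectra are tight for each input letter, for instance if the output entropies are bounded, the max-min Holevo formula of Cacioppo, Nötzel and Rosati holds without their conditions on effective dimension and output energy. If the output basis is completely unknown, the capacity is a max-min Holevo quantity in which vanishing eigenvalues count as erasures. For finite input alphabets we prove an exponential strong converse under the maximal error criterion. As an application, we compute the exact rate lost to an unknown output basis for orthogonal binary signals.

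## I. Introduction

In the compound channel model, one code has to work for every member of a given set $\{\mathcal N_s\}_{s\in\mathcal S}$ of memoryless channels. In optical communication the output space of these channels is infinite-dimensional. For this setting Cacioppo, Nötzel and Rosati [1] proved that the capacity under a peak constraint is
$$\sup_p\inf_{s\in\mathcal S}\chi(p;\mathcal N_s),\tag{1}$$
provided that two hypotheses hold. First, a single projector of rank $\operatorname{efd}(\varepsilon)$ captures all but $\varepsilon$ of every admissible output, where $\operatorname{efd}(k^{-2})=O(k^{1/2-\delta})$ for some $\delta>0$. Second, the outputs have uniformly bounded energy for a Hamiltonian $\mathbb H$ with $\operatorname{tr}e^{-\beta\mathbb H}<\infty$ for all $\beta>0$. Both hypotheses tie the outputs to a fixed basis. An unknown displacement of unbounded size already violates them.

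We remove both hypotheses and allow average as well as peak constraints. Formula (1) is false in this generality, and Theorem 6 gives the formula that replaces it. The new formula contains a limit over the number of pilot symbols. Theorem 7 evaluates it in single-letter form when the output basis is completely unknown. It also shows that (1) survives whenever the output *eigenvalues* are tight for each input letter, whatever the eigenvectors do. Either hypothesis of [1] alone implies this condition. For finite input alphabets and maximal error, Theorem 9 adds an exponential strong converse, again for arbitrary sets of channels.

### A. Related Work

Compound channels were introduced by Blackwell, Breiman and Thomasian [2], and Kesten [3] studied them for infinite output alphabets. Loyka and Charalambous [4] gave an information-spectrum formula for arbitrary classical compound channels whose receiver knows the channel state, and showed that it can fail without this knowledge. For finite-dimensional classical-quantum channels, (1) was proved in [5], [6], with further proofs in [7], [8]. In finite dimension the strong converse holds for maximal error [5] and fails for average error [7]. Recent finite-dimensional work extends universal protocols beyond i.i.d. sources [9]. In infinite dimension, the closest results known to us are [1] and the formulas of Seitz and Nötzel [10] for pure-loss compound wiretap channels.

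Our proofs borrow several ideas. Minimax arguments for composite testing and coding appear in [11], [12]. We remove randomness from the code by a packing argument [13], as Hayashi [6] did, and we use Schur–Weyl duality in the spirit of [6]. Letting copies of a state act through swap operators is the idea behind density matrix exponentiation [14]. Our strong converse combines the replacement of outputs by fresh samples [15] with a polynomial of the kind constructed in [16]. Low-degree polynomials were recently used for strong converses of known finite-dimensional channels by Beigi and Tomamichel [17].

## II. Notation

The output Hilbert space $\mathcal H$ is separable. The input set $\mathcal X$ and the set $\mathcal S$ of channel states are arbitrary nonempty sets. A classical-quantum channel $\mathcal N_s$ maps $\mathcal X$ to states on $\mathcal H$, and $\mathcal N_s^{\otimes n}(x)=\bigotimes_i\mathcal N_s(x_i)$ for $x\in\mathcal X^n$. The finitely supported distributions on a set $\mathcal A$ form $\mathcal P_f(\mathcal A)$.

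Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, $D$ for relative entropy, and $g(x)=(x+1)\log(x+1)-x\log x$. In every mutual information $I(U;B)$ the variable $U$ is classical and finite, so the value is finite and obeys the usual chain rule. The Holevo quantity $\chi(p;\mathcal N_s)$ is the mutual information between an input with law $p$ and its output.

The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Trace distance is half the trace norm of the difference. We will use that
$$\|AA^\dagger-A'A'^\dagger\|_1\le2\|A-A'\|_2\qquad\text{if }\|A\|_2,\|A'\|_2\le1.\tag{2}$$
The spectral projector of $A$ for $[a,\infty)$ is $\{A\ge a\}$. A permutation $\pi$ acts on tensor factors by the unitary $W_\pi$.

For a product state $\tau=\bigotimes_i\tau_i$ we set $\|A\|_\tau=\|A\sqrt\tau\|_2$ and $\mathsf E_iA=\operatorname{tr}_i(\tau_iA)\otimes\mathbb 1_i$. The maps $\mathsf E_i$ are commuting orthogonal projections for the semi-inner product $\operatorname{tr}(\tau A^\dagger A')$.

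## III. Definitions

A compound channel is any family $\mathcal N=\{\mathcal N_s\}_{s\in\mathcal S}$. We fix a cost $c:\mathcal X\to[0,\infty]$ and a finite budget $E\ge0$, and assume that
$$\mathcal P_E=\Big\{p\in\mathcal P_f(\mathcal X):\sum_xp(x)c(x)\le E\Big\}$$
is nonempty. The constraint $x\in\mathcal R$ of [1] is the case $c=0$ on $\mathcal R$ and $c=\infty$ elsewhere.

**Definition 1 (Code).** A code of length $n$ consists of words $x_1,\dots,x_M\in\mathcal X^n$, each with $\sum_ic(x_{m,i})\le nE$, and a POVM $\{D_m\}_{m=1}^M$. Put $\kappa_{s,m}=\operatorname{tr}D_m\mathcal N_s^{\otimes n}(x_m)$. The average error is $1-\inf_sM^{-1}\sum_m\kappa_{s,m}$, and the maximal error is $1-\inf_{s,m}\kappa_{s,m}$.

**Definition 2 (Capacity).** A rate $R$ is achievable if there are codes with average error tending to zero and $\limsup_nn^{-1}\log M_n\ge R$. The supremum of the achievable rates is $C(\mathcal N)$.

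**Definition 3 (Pilot Information).** A prior $\mu\in\mathcal P_f(\mathcal S)$ defines the channel $x\mapsto\sum_s\mu(s)\mathcal N_s^{\otimes n}(x)$ with outputs $B_1,\dots,B_n$. Informations computed for this channel carry the subscript $\mu$. For independent inputs $X_0,\dots,X_r$ with law $p\in\mathcal P_f(\mathcal X)$, set
$$I_r(p,\mu)=I(X_0;B_0X_1B_1\cdots X_rB_r)_\mu,\qquad I_r(p)=\inf_\mu I_r(p,\mu),\qquad I_\infty(p)=\sup_rI_r(p).$$

The pairs $X_1B_1,\dots,X_rB_r$ are the pilots. By data processing, $I_r$ is nondecreasing in $r$.

**Definition 4 (Truncation, Tight Spectra).** Let $|*\rangle$ be an erasure symbol orthogonal to $\mathcal H$. For a projector $P$ put $\Lambda_P(\rho)=P\rho P+\operatorname{tr}(P^\perp\rho)|*\rangle\langle*|$, and define
$$\chi_d(p;\mathcal N_s)=\sup_{\operatorname{tr}P\le d}\chi(p;\Lambda_P\circ\mathcal N_s),\qquad\underline\chi(p)=\sup_{d\in\mathbb N}\inf_{s\in\mathcal S}\chi_d(p;\mathcal N_s).$$
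Let $t_d(\rho)$ be the sum of all but the $d$ largest eigenvalues of $\rho$. We say that $\mathcal N$ has *tight spectra* if $\lim_d\sup_st_d(\mathcal N_s(x))=0$ for each $x$ of finite cost. We call $\mathcal N$ *basis-free* if with each $\mathcal N_s$ it contains $V\mathcal N_s(\cdot)V^\dagger$ for every unitary $V$ on $\mathcal H$.

## IV. Results

We first record three known inequalities. None of them involves the dimension of the output.

**Lemma 5.**

(a) [18, Lemma 2] Suppose two classical-quantum states on $UB$ have the same marginal on $U$, which takes at most $u$ values, and have trace distance at most $\varepsilon$. Then their mutual informations differ by at most $\theta(\varepsilon,u):=2\varepsilon\log u+g(\varepsilon)$.

(b) [19], [20] For states $\rho,\sigma$ we have $D(\rho\|\sigma)\le1+\int_0^\infty\operatorname{tr}(\rho-e^t\sigma)_+\,dt$.

(c) [21, Lemma 2] If $0\le T\le\mathbb 1$, $T'\ge0$ and $Y=T+T'$ is invertible, then $\mathbb 1-Y^{-1/2}TY^{-1/2}\le2(\mathbb 1-T)+4T'$.

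Part (b) follows from Frenkel's formula
$$D(\rho\|\sigma)=\int_1^\infty\big[v^{-1}\operatorname{tr}(\rho-v\sigma)_++v^{-2}\operatorname{tr}(\sigma-v\rho)_+\big]dv.$$
Parts (a) and (b) pass from finite to infinite dimension by applying $\Lambda_P$ with $P\uparrow\mathbb 1$, using data processing and the lower semicontinuity of $D$.

**Theorem 6 (Coding Theorem).** For every compound channel,
$$C(\mathcal N)=\sup_{p\in\mathcal P_E}I_\infty(p).$$
At every rate below $C(\mathcal N)$ there are codes whose maximal error decays exponentially.

**Theorem 7 (Single-Letter Formulas).** For every compound channel,
$$\sup_{p\in\mathcal P_E}\underline\chi(p)\ \le\ C(\mathcal N)\ \le\ \sup_{p\in\mathcal P_E}\inf_{s\in\mathcal S}\chi(p;\mathcal N_s).\tag{3}$$

(a) If $\mathcal N$ is basis-free, the first inequality is an equality.

(b) If $\mathcal N$ has tight spectra, both are equalities.

**Remark 8.** The $i$-th largest eigenvalue of a state is at most $1/i$, so $t_d(\rho)\log d\le H(\rho)$. Hence the spectra are tight if $\sup_sH(\mathcal N_s(x))<\infty$ for each $x$ of finite cost. An output energy bound implies this, because $H(\rho)\le\beta\operatorname{tr}\rho\mathbb H+\log\operatorname{tr}e^{-\beta\mathbb H}$, and a single $\beta>0$ with finite partition function suffices. A finite effective dimension also implies tightness, at any growth rate, because $t_d(\rho)\le\operatorname{tr}P^\perp\rho$ whenever $\operatorname{tr}P\le d$. Thus Theorem 7(b) contains the main theorem of [1]. Section VI shows that for every non-tight set of spectra, (1) fails for some compound channel with these spectra.

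**Theorem 9 (Strong Converse).** Let $\mathcal X$ be finite and $R>C(\mathcal N)$. There are $\gamma>0$ and $n_0$ such that every code with $n\ge n_0$ and $M\ge e^{nR}$ has maximal error at least $1-e^{-\gamma n}$.

For bosonic channels we obtain an explicit formula. Let $\zeta$ be a circular complex Gaussian variable with $\mathbb E|\zeta|^2=1$. The displaced thermal state is the mixture of coherent states $\rho_\sigma(\alpha)=\mathbb E\,|\alpha+\sqrt\sigma\zeta\rangle\langle\alpha+\sqrt\sigma\zeta|$.

**Theorem 10 (Unknown Noise, Attenuation and Unitary Distortion).** Let $\mathcal X=\mathbb C$, $c(\alpha)=|\alpha|^2$ and $\mathcal N_s(\alpha)=V_s\rho_{\sigma_s}(\sqrt{\eta_s}\alpha)V_s^\dagger$. Here $(\eta_s,\sigma_s)$ ranges over a bounded subset of $[0,\infty)^2$ and the $V_s$ are arbitrary unitaries. Then
$$C(\mathcal N)=\inf_{s\in\mathcal S}\big[g(\sigma_s+\eta_sE)-g(\sigma_s)\big].$$

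The $V_s$ may include displacement, squeezing or a Kerr nonlinearity of unbounded strength. The three Gaussian formulas of [1] are special cases when read with the average energy constraint, which is the constraint that their Gaussian input distribution satisfies.

The proofs rest on four lemmas. The first replaces the finite net of channels used in [1] by a single family of observables.

**Lemma 11.** Let $q$ be a strictly positive distribution on a finite set, and let $L\ge1$ be an integer with $q(u)\ge e^{-L}$ for all $u$. Let $\mathcal K$ be a convex set of states $\omega=\sum_uq(u)|u\rangle\langle u|\otimes\rho_u$, and put $a=\inf_{\omega\in\mathcal K}I(U;B)_\omega$. There are operators $G_u\ge(L+2)^{-2}\mathbb 1$ with $\sum_uq(u)G_u\le\mathbb 1$ such that, for all $\omega\in\mathcal K$,
$$\sum_uq(u)\operatorname{tr}\rho_u\log G_u\ge a-4-2\log(L+2).$$

The second lemma drives both converses. It says that the bound $nI_\infty(p)$ holds even if pilots are supplied free of charge.

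**Lemma 12.** Let $U$ be a finite random variable encoded into a word $x(U)\in\mathcal X^n$, and let $p$ be the law of a uniformly chosen letter of $x(U)$. Let $z$ be a fixed finite string over the support of $p$, with outputs $B^z$. If $z$ and $x(U)$ are sent together, then
$$\inf_\mu I(U;B^nB^z)_\mu\le nI_\infty(p).$$

The third is a weak law of large numbers. It lets the receiver use operators that depend on $s$ without estimating $s$.

**Lemma 13.** Let $\tau=\tau_0\otimes\tau_1\otimes\cdots\otimes\tau_K$. For $t=1,\dots,K$ let $A_t$ act on the systems $0$ and $t$, with $\|A_t\|\le\Gamma$ and $\mathsf E_tA_t=A$. Then $\|K^{-1}\sum_tA_t-A\|_\tau\le\Gamma/\sqrt K$.

The fourth treats outputs that lie in an unknown subspace of bounded dimension.

**Lemma 14.** Let $p$ have finite support $\mathbf X$. Suppose that for each $s$ the states $\mathcal N_s(x)$, $x\in\mathbf X$, are supported on a subspace of dimension $d$, which may depend on $s$. Then for i.i.d. inputs with law $p$, every $b\geq1$ and every prior $\mu$,
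$$I(X^b;B^b)_\mu\ge b\inf_s\chi(p;\mathcal N_s)-|\mathbf X|d^2\log(b+1).$$

We now derive Theorem 10 from Theorem 7. Since $H(\mathcal N_s(\alpha))=g(\sigma_s)$ is bounded, the spectra are tight and (1) holds. The Holevo quantity does not depend on $V_s$, so we may drop $V_s$. For $p\in\mathcal P_E$ the average output has at most $\sigma_s+\eta_sE$ photons on average, hence entropy at most $g(\sigma_s+\eta_sE)$. This gives the upper bound.

For the lower bound, let $\alpha$ be circular Gaussian with $\mathbb E|\alpha|^2=E$. Choose finitely valued $\alpha_j\to\alpha$ with $|\alpha_j|\le|\alpha|$, and let $p_j\in\mathcal P_E$ be their laws. Pick $s_j$ such that $\chi(p_j;\mathcal N_{s_j})$ is within $1/j$ of the infimum over $s$. Along a subsequence, $(\eta_{s_j},\sigma_{s_j})\to(\eta,\sigma)$. By dominated convergence, the average outputs converge in trace norm to the thermal state with $\sigma+\eta E$ photons. Entropy is lower semicontinuous, so $C(\mathcal N)\ge g(\sigma+\eta E)-g(\sigma)$. By continuity of $g$, this is at least the infimum in Theorem 10.

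## V. Proofs

For i.i.d. inputs, the chain rule gives $I(X^b;B^{b+k})_\mu=\sum_{i\le b}I(X_i;X^{i-1}B^{b+k})_\mu$. By exchangeability and data processing, every term is at most $I_{b+k-1}(p,\mu)$, and every term with $i>r$ is at least $I_r(p,\mu)$. Hence
$$I(X^b;B^b)_\mu\ge(b-r)I_r(p,\mu),\qquad I(X^b;B^{b+k})_\mu\le b\,I_{b+k-1}(p,\mu).\tag{4}$$

### Proof of Lemma 11

Fix $\omega\in\mathcal K$ and a state $\sigma$ on $B$. Put $\tau=q\otimes\sigma$, $\tau'=q\otimes(\sigma+\omega_B)/2$ and $\phi(t)=\operatorname{tr}(\omega-e^t\tau')_+$. The function $\phi$ is nonincreasing and at most one. Since $q(u)\rho_u\le\omega_B$, we have $\omega\le e^{L+1}\tau'$, so $\phi$ vanishes from $L+1$ on. Since $e\tau'\ge\tau$, we have $\phi(t+1)\le\operatorname{tr}(\omega-e^t\tau)_+$. Also $D(\omega\|\tau')\ge I(U;B)_\omega\ge a$. Lemma 5(b) therefore gives
$$a\le1+\sum_{j=0}^L\phi(j)\le3+\sum_{t=1}^L\operatorname{tr}(\omega-e^t\tau)_+ .$$

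The last sum is the maximum of $\sum_t\operatorname{tr}(\omega-e^tq\otimes\sigma)T_t$ over tuples of operators $0\le T_t\le\mathbb 1$ that are block diagonal in $u$. These tuples form a weak\* compact convex set. The expression is affine and continuous in the tuple, and also in the pair $(\omega,\sigma)$. By Sion's minimax theorem [22], one tuple satisfies
$$\sum_t\operatorname{tr}\omega T_t-\operatorname{tr}(q\otimes\sigma)A\ge a-3\quad\text{for all }\omega\in\mathcal K\text{ and all }\sigma,$$
where $A=\sum_te^tT_t=\sum_u|u\rangle\langle u|\otimes A_u$. It follows that $\sum_t\operatorname{tr}\omega T_t\ge a-3$ and $\sum_uq(u)A_u\le(L+3)\mathbb 1$.

Set $G_u=(\mathbb 1+LA_u)/(L+2)^2$. Then $\sum_uq(u)G_u\le\mathbb 1$. The function $y\mapsto y/(y+e^t)$ is operator monotone and $A\ge e^tT_t$. So for $v\le t$,
$$\frac{LA}{LA+e^v}\ge\frac{LA}{LA+e^t}\ge\frac{LT_t}{LT_t+\mathbb 1}\ge\frac L{L+1}T_t .$$
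Using this on each interval $[t-1,t]$ yields
$$\log(\mathbb 1+LA)=\int_0^\infty\frac{LA}{LA+e^v}\,dv\ge\frac L{L+1}\sum_{t=1}^LT_t\ge\sum_{t=1}^LT_t-\mathbb 1 .$$
Taking the expectation in $\omega$ proves the lemma. ∎

### Proof of Lemma 12

Call the infimum $a$, and let $U$ take $u$ values. Fix $\delta>0$. For large $\ell$ put $N=\lceil(1+\delta)n\ell\rceil$. Let $U_1,\dots,U_\ell$ be independent copies of $U$, and let $w$ be the concatenation of $z,x(U_1),\dots,x(U_\ell)$. Independently, draw $Y\sim p^{\otimes N}$ and a uniform permutation $\Pi$ of $N$ positions.

Let $F$ be the event that each letter occurs in $Y$ at least as often as in $w$. By the law of large numbers, $\varepsilon_\ell=1-\Pr(F)\to0$. On $F$, extend $w$ to a word $Z$ with the same type as $Y$. Off $F$, put $Z=Y$. Then $X^N=\Pi Z$ has law $p^{\otimes N}$.

Send $X^N$. Since $\Pi$ is independent of $U^\ell$,
$$I(X^N;B^N)_\mu\ge I(U^\ell\Pi;B^N)_\mu\ge I(U^\ell;\Pi B^N)_\mu.$$
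A receiver who knows $\Pi$ can undo it and keep the first $|z|+n\ell$ outputs. Jointly with $U^\ell$, these are within trace distance $\varepsilon_\ell$ of the outputs for $w$. The outputs for $w$ carry information at least $\ell a$ about $U^\ell$, because mutual information is superadditive in independent variables $U_j$. By (4) and Lemma 5(a),
$$NI_{N-1}(p,\mu)\ge\ell a-\theta(\varepsilon_\ell,u^\ell)$$
for every $\mu$. Take the infimum over $\mu$, divide by $\ell$, and let $\ell\to\infty$ and then $\delta\to0$. ∎

### Proof of Lemma 13

The operator $A_t-A=(\mathrm{id}-\mathsf E_t)A_t$ has seminorm at most $\Gamma$. It is annihilated by $\mathsf E_t$ and fixed by $\mathsf E_{t'}$ for $t'\ne t$, $t'\geq1$. Hence these $K$ operators are mutually orthogonal, and the bound follows. ∎

### Proof of Lemma 14

Since $\mu$ has finite support, all relevant outputs lie in one finite-dimensional space $\mathcal L$. Write $\mathcal N_s=V_s\mathcal M_sV_s^\dagger$ with isometries $V_s:\mathbb C^d\to\mathcal L$. Schur–Weyl duality gives $\mathcal L^{\otimes b}=\bigoplus_\lambda[\lambda]\otimes\mathbb S_\lambda(\mathcal L)$, where $[\lambda]$ is an irreducible representation of the symmetric group. Each $V_s^{\otimes b}$ intertwines the permutations, so it acts as the identity on the factors $[\lambda]$.

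Consider the channel that measures $\lambda$, discards $\mathbb S_\lambda(\mathcal L)$, and prepares the maximally mixed state on $\mathbb S_\lambda(\mathbb C^d)$. Diagrams with more than $d$ rows do not occur. This channel is independent of $s$, and it maps $V_s^{\otimes b}\rho V_s^{\dagger\otimes b}$ to the Haar average of $V^{\otimes b}\rho V^{\dagger\otimes b}$ over $V\in U(d)$.

After this channel, the joint state of input and output is a mixture of $b$-th tensor powers of the classical-quantum states of the pairs $(p,V\mathcal M_sV^\dagger)$. These states lie in a real space of dimension $\Delta=|\mathbf X|d^2$. Their $b$-th powers thus span at most $(b+1)^{\Delta-1}$ dimensions. By Carathéodory's theorem, the mixture can be indexed by a variable $Z$ that is independent of $X^b$ and has at most $(b+1)^\Delta$ values. Given $Z$, the mutual information is at least $b\inf_s\chi(p;\mathcal N_s)$. Removing $Z$ lowers it by at most $H(Z)$. ∎

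### Direct Part of Theorem 6

Fix $p\in\mathcal P_E$ with support $\mathbf X$, an integer $r$, and $0<R<I_r(p)$.

*Step 1: a test for all $s$.* Apply Lemma 11 with $U=X^b$, $q=p^{\otimes b}$ and $L=O(b)$. For $\mathcal K$ take the convex set of states on $X^bB^b$ generated by all priors. By (4), $a\ge(b-r)I_r(p)$. So we can fix $\delta>0$ and a large $b$ such that
$$\sum_uq(u)\operatorname{tr}\mathcal N_s^{\otimes b}(u)\log G_u\ge b(R+3\delta)\quad\text{for all }s.$$

For $x\in\mathbf X^n$, let $u_1,\dots,u_\ell$ be its first $\ell=\lfloor n/b\rfloor$ blocks of length $b$. Define
$$T_x=\big\{G_{u_1}\otimes\cdots\otimes G_{u_\ell}\ge e^{\ell b(R+2\delta)}\big\},$$
acting as the identity on the remaining outputs. Since $\sum_uq(u)G_u\le\mathbb 1$,
$$\sum_xp^{\otimes n}(x)T_x\le e^{-\ell b(R+2\delta)}\mathbb 1.\tag{5}$$
For $x\sim p^{\otimes n}$, measuring $\log G_{u_j}$ on block $j$ gives i.i.d. outcomes. They lie in a bounded interval independent of $s$, because $(L+2)^{-2}\mathbb 1\le G_u\le\mathbb 1/q(u)$. Hoeffding's inequality gives $\nu>0$ such that, for all $s$,
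$$\sum_xp^{\otimes n}(x)\operatorname{tr}\mathcal N_s^{\otimes n}(x)(\mathbb 1-T_x)\le e^{-\nu\ell}.\tag{6}$$

Replace $T_x$ by $\frac1{n!}\sum_\pi W_\pi^\dagger T_{\pi x}W_\pi$. This preserves (5), (6) and $0\le T_x\le\mathbb 1$. For each $s$, the number $\operatorname{tr}\mathcal N_s^{\otimes n}(x)T_{x'}$ now depends only on the joint type of $(x,x')$.

*Step 2: the cost constraint.* Round $np(x)$ down for every letter except a cheapest one in $\mathbf X$, which fills the remaining positions. The resulting type class $\mathcal T$ obeys the cost constraint. Its type is within $O(1/n)$ of $p$, so $p^{\otimes n}(\mathcal T)\ge n^{-O(1)}$. By (5) and (6), for large $n$, all $s$ and all $x\in\mathcal T$,
$$\operatorname{tr}\mathcal N_s^{\otimes n}(x)(\mathbb 1-T_x)\le\alpha_n:=e^{-\nu\ell/2},\qquad\frac1{|\mathcal T|}\sum_{x'\in\mathcal T}T_{x'}\le\beta_n\mathbb 1,\quad\beta_n:=e^{-n(R+\delta)}.$$

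*Step 3: a deterministic code.* Let $X'$ be uniform on $\mathcal T$. For $x,x'\in\mathcal T$, let $1/w(x,x')$ be the probability that $(x,X')$ has the joint type of $(x,x')$. Then $\mathbb E\,w(x,X')\le\Theta:=(n+1)^{|\mathbf X|^2}$. Moreover, for every $s$,
$$\operatorname{tr}\mathcal N_s^{\otimes n}(x)T_{x'}\le w(x,x')\,\mathbb E\operatorname{tr}\mathcal N_s^{\otimes n}(x)T_{X'}\le w(x,x')\beta_n .$$

Put $M=\lceil e^{nR}\rceil$ and draw $2M$ words independently and uniformly from $\mathcal T$. For some realization, the average over $m$ of $\sum_{m'\ne m}w(x_m,x_{m'})$ is at most $2M\Theta$. Keep $M$ words for which this sum is at most $4M\Theta$. This choice does not involve $s$.

Let $Y=\beta_n\mathbb 1+\sum_mT_{x_m}$ and $D_m=Y^{-1/2}T_{x_m}Y^{-1/2}$, and add $\mathbb 1-\sum_mD_m$ to $D_1$. By Lemma 5(c), for all $s$ and $m$,
$$1-\kappa_{s,m}\le2\alpha_n+4(4M\Theta+1)\beta_n .$$
The right side decays exponentially in $n$. ∎

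### Converse Part of Theorem 6

Take a code with average error $\lambda$ and a uniform message $U$. Its letter distribution $p$ lies in $\mathcal P_E$. Under every prior the error is at most $\lambda$. Fano's inequality and data processing give $I(U;B^n)_\mu\ge(1-\lambda)\log M-\log2$ for all $\mu$. Lemma 12 with empty $z$ yields
$$(1-\lambda)\log M\le nI_\infty(p)+\log2 .\qquad∎$$

### Proof of Theorem 7

Fix $p\in\mathcal P_E$ with support $\mathbf X$, and write $\bar\rho_s=\sum_xp(x)\mathcal N_s(x)$. For a point mass $\mu$ at $s$ we have $I_r(p,\mu)=\chi(p;\mathcal N_s)$. With Theorem 6, this gives the upper bound in (3). For the lower bound we show $I_\infty(p)\ge\underline\chi(p)$ in three steps.

*Step 1: a soft truncation.* Fix $0<\eta<1/2$ and a continuous $f:[-1,1]\to[0,1]$ with $f=0$ on $[-1,\eta]$ and $f=1$ on $[2\eta,1]$. Put $F_s=f(\bar\rho_s)$ and
$$\Phi_s(\rho)=F_s\rho F_s+\operatorname{tr}\big[(\mathbb 1-F_s^2)\rho\big]\,|*\rangle\langle*| .$$
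The outputs of $\Phi_s$ lie in a subspace of dimension at most $d'=\lfloor1/\eta\rfloor+1$.

Let $P$ have rank at most $d$. By (2), the trace distance between $\Lambda_P\Phi_s(\rho)$ and $\Lambda_P(\rho)$ is at most $2\|P(\mathbb 1-F_s)\sqrt\rho\|_2$. Averaged over $\rho=\mathcal N_s(x)$ with $x\sim p$, this is at most
$$2\big[\operatorname{tr}P(\mathbb 1-F_s)\bar\rho_s(\mathbb 1-F_s)\big]^{1/2}\le2\sqrt{2\eta d}.$$
Data processing and Lemma 5(a) give
$$\chi(p;\Phi_s\circ\mathcal N_s)\ge\chi_d(p;\mathcal N_s)-\theta\big(2\sqrt{2\eta d},|\mathbf X|\big).\tag{7}$$

*Step 2: implementing $\Phi_s$ with pilots.* Let $\tau=\rho\otimes\bar\rho_s^{\otimes K}$ for an arbitrary state $\rho$. Let $S_t$ swap the systems $0$ and $t$, and put $S=K^{-1}\sum_tS_t$. Below, $\bar\rho_s$ and $F_s$ also denote the corresponding operators on system $0$.

We have $\mathsf E_t(S_t\bar\rho_s^{\,j})=\bar\rho_s^{\,j+1}$. So Lemma 13 gives $\|(S-\bar\rho_s)\bar\rho_s^{\,j}\|_\tau\le K^{-1/2}$ for all $j\ge0$. The identity
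$$S^k-\bar\rho_s^{\,k}=\sum_{i=0}^{k-1}S^i(S-\bar\rho_s)\bar\rho_s^{\,k-1-i}$$
then gives $\|S^k-\bar\rho_s^{\,k}\|_\tau\le k/\sqrt K$. Approximating $f$ uniformly by polynomials, we find $\|f(S)-F_s\|_\tau\le\delta_K$, where $\delta_K\to0$ depends only on $f$ and $K$.

The channel
$$\Psi(\omega)=\operatorname{tr}_{1,\dots,K}\big[f(S)\omega f(S)\big]+\operatorname{tr}\big[(\mathbb 1-f(S)^2)\omega\big]\,|*\rangle\langle*|$$
does not depend on $s$. By (2), $\Psi(\rho\otimes\bar\rho_s^{\otimes K})$ is within trace distance $2\delta_K$ of $\Phi_s(\rho)$.

*Step 3: the bound.* Send $b(K+1)$ i.i.d. letters. Apply $\Psi$ to each of the first $b$ outputs, each time with $K$ of the remaining outputs. Given $s$, these remaining outputs are copies of $\bar\rho_s$, independent of $X^b$. By (4), Lemma 5(a), and Lemma 14 applied to $\{\Phi_s\circ\mathcal N_s\}$,
$$b\,I_{b(K+1)-1}(p,\mu)\ge b\inf_s\chi(p;\Phi_s\circ\mathcal N_s)-|\mathbf X|d'^2\log(b+1)-\theta(2b\delta_K,|\mathbf X|^b).$$
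Take the infimum over $\mu$, let $K\to\infty$, divide by $b$ and let $b\to\infty$. Then use (7), let $\eta\to0$, and take the supremum over $d$. This proves (3).

*Part (a).* For finite-dimensional $\mathcal H$ the two sides of (3) coincide, so assume $\dim\mathcal H=\infty$. We fix $r$, put $n=r+1$, and show $I_r(p)\le\underline\chi(p)$.

Given $d\ge n$, choose $s$ with $\chi_d(p;\mathcal N_s)\le\underline\chi(p)+1/d$, and write $\rho_x=\mathcal N_s(x)$. Let $P$ project onto the eigenvalues of $\bar\rho_s$ that exceed $1/d$, so that $\operatorname{tr}P\le d$. Let $\omega_d$ be maximally mixed on a $d$-dimensional subspace orthogonal to $P$, and put
$$\sigma_x=P\rho_xP+\operatorname{tr}(P^\perp\rho_x)\,\omega_d .$$
The channel $x\mapsto\sigma_x$ has Holevo quantity $\chi(p;\Lambda_P\circ\mathcal N_s)\le\underline\chi(p)+1/d$.

Choose states $\rho'_x$ with $\|\rho_x'-\rho_x\|_1\le1/d$, supported on a finite-dimensional space $\mathcal L$ that contains the supports of all $\sigma_x$ and of $\omega_d$. With $p_{\min}=\min_{x\in\mathbf X}p(x)$, the inequality $p(x)\rho_x\le\bar\rho_s$ gives $\|P^\perp\rho_x\|_2^2\le\|P^\perp\rho_xP^\perp\|\le1/(dp_{\min})$. Therefore
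$$\|\rho'_x-\sigma_x\|_2\le d^{-1}+2\|P^\perp\rho_x\|_2+\|\omega_d\|_2\le\varepsilon_d:=4(dp_{\min})^{-1/2}.$$

For a word in $\mathbf X^n$ let $\Delta=\bigotimes_i\rho'_{x_i}-\bigotimes_i\sigma_{x_i}$. The trace of $W_\pi$ against a product of states factors over the cycles of $\pi$. Each factor is the trace of a product of states and has modulus at most one. A cycle of length one contributes $1$ for both $\rho'$ and $\sigma$. For a cycle of length $k\ge2$, the two factors differ by at most $k\varepsilon_d$, by telescoping and the Cauchy–Schwarz inequality. Hence $|\operatorname{tr}W_\pi\Delta|\le n\varepsilon_d$.

Let $\mathrm{Tw}$ be the Haar average of conjugation by $V^{\otimes n}$ over unitaries $V$ on $\mathcal L$. By Schur–Weyl duality, $\|\mathrm{Tw}(\Delta)\|_1$ is the maximum of $|\operatorname{tr}A\Delta|$ over operators $A=\sum_\pi a_\pi W_\pi$ with $\|A\|\le1$. Since $\dim\mathcal L\ge n$, we can apply $A$ to a product of $n$ orthonormal vectors, which shows $|a_\pi|\le1$. So
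$$\|\mathrm{Tw}(\Delta)\|_1\le n!\,n\,\varepsilon_d.$$

By Carathéodory's theorem, a finitely supported law of $V$ realizes $\mathrm{Tw}$. Extend each $V$ by the identity on $\mathcal L^\perp$. As $\mathcal N$ is basis-free, the channels $V\mathcal N_sV^\dagger$ define a prior $\mu$. Its joint state of $n$ inputs and outputs is within trace distance $n/d+n!\,n\varepsilon_d$ of the twirled state for the channel $x\mapsto\sigma_x$. For the latter state, data processing bounds the pilot information by the Holevo quantity of that channel. Hence
$$I_r(p)\le\underline\chi(p)+1/d+\theta\big(n/d+n!\,n\varepsilon_d,\,|\mathbf X|\big).$$
Let $d\to\infty$ and apply Theorem 6.

*Part (b).* Given $0<\varepsilon<1$, choose $d$ with $t_d(\mathcal N_s(x))\le\varepsilon$ for all $s$ and all $x\in\mathbf X$. For each $s$, let $P$ project onto the span of the $d$ leading eigenvectors of all the $\mathcal N_s(x)$, $x\in\mathbf X$. By (2), $\Lambda_P$ moves each of these states by trace distance at most $2\sqrt\varepsilon$. Thus
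$$\chi_{d|\mathbf X|}(p;\mathcal N_s)\ge\chi(p;\mathcal N_s)-\theta(2\sqrt\varepsilon,|\mathbf X|)$$
for all $s$. It follows that $\underline\chi(p)=\inf_s\chi(p;\mathcal N_s)$. ∎

### Proof of Theorem 9

Take $0<\gamma<1/2$ so small that $h(\gamma)<\gamma^{3/4}$. Suppose that a code with $M\ge e^{nR}$ has $\kappa_{s,m}\ge\kappa:=e^{-\gamma n}$ for all $s$ and $m$. We use pilots to turn its decoder into reliable tests, and then apply Lemma 12.

*Step 1: a polynomial.* Put $j=\lceil\gamma n\rceil$ and $k=\lceil\gamma^{1/4}n\rceil$, and let $n$ be so large that $j\le n/2$. With $\mathsf T_k$ the Chebyshev polynomial, define
$$Q(w)=\frac{\mathsf T_k(y(w))}{\mathsf T_k(y(0))}\prod_{i=1}^j\Big(1-\frac wi\Big),\qquad y(w)=\frac{n+j-2w}{n-j}.$$
Then $Q(0)=1$ and $Q(1)=\dots=Q(j)=0$. For integers $j<w\le n$ we have $|y(w)|\le1$, and the product has modulus $\binom{w-1}j\le e^{nh(j/n)}$. Also
$$\mathsf T_k(y(0))\ge\frac12\Big(\frac{\sqrt n+\sqrt j}{\sqrt n-\sqrt j}\Big)^k\ge\frac12e^{2\gamma^{3/4}n}.$$
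So for large $n$ we have $|Q(w)|\le\varepsilon:=e^{-\gamma^{3/4}n}$ for $w=1,\dots,n$.

In commuting idempotent variables $z_i$, expand $Q(n-\sum_iz_i)=\sum_Jc_J\prod_{i\in J}z_i$. The $c_J$ are real and vanish unless $|J|\le j+k$. The $\ell_1$ norm of the coefficients is submultiplicative. It is at most $1+2n/i$ for the factor $1-w/i$, and at most $5$ for $y(w)$. The recursion $\mathsf T_{k+1}=2y\mathsf T_k-\mathsf T_{k-1}$ therefore gives
$$\sum_J|c_J|\le\Gamma:=\binom{2n+j}j11^k .$$

*Step 2: amplification for known $s$.* Let $\tau=\mathcal N_s^{\otimes n}(x_m)$ and
$$G_{s,m}=Q\Big(\sum_i(\mathrm{id}-\mathsf E_i)\Big)D_m=\sum_Jc_J\Big(\prod_{i\in J}\mathsf E_i\Big)D_m .$$
The map $\sum_i(\mathrm{id}-\mathsf E_i)$ is a sum of commuting orthogonal projections, so its eigenvalues lie in $\{0,\dots,n\}$. The component of $D_m$ in its kernel is $\kappa_{s,m}\mathbb 1$. Hence $\|G_{s,m}-\kappa_{s,m}\mathbb 1\|_\tau\le\varepsilon$.

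*Step 3: removing the dependence on $s$.* Give the receiver $K\ge\Gamma^2/\varepsilon^2$ groups of pilots. Group $t$ contains one output $B^t_{i,x}$ for each position $i$ and each letter $x$ that occurs in the code. Let $D_m^{J,t}$ be $D_m$ acting on $B_i$ for $i\notin J$ and on $B^t_{i,x_{m,i}}$ for $i\in J$. The self-adjoint operator
$$\hat G_m=\frac1K\sum_{t=1}^K\sum_Jc_JD_m^{J,t}$$
does not depend on $s$. Taking the expectation of $\sum_Jc_JD_m^{J,t}$ over group $t$ gives $G_{s,m}$. By Lemma 13, $\|\hat G_m-\kappa_{s,m}\mathbb 1\|_{\hat\tau}\le2\varepsilon$, where $\hat\tau$ is the state of data and pilots.

Put $T_m=\{\hat G_m\ge\kappa/2\}$. Chebyshev's inequality gives, for all $s$ and $m$,
$$\operatorname{tr}\hat\tau(\mathbb 1-T_m)\le\lambda_n:=16\varepsilon^2/\kappa^2\to0 .$$
Operator convexity of the square and $(D_m^{J,t})^2\le D_m^{J,t}$ give
$$T_m\le\frac4{\kappa^2}\hat G_m^2\le\frac{4\Gamma}{\kappa^2K}\sum_{t,J}|c_J|D_m^{J,t}.$$
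For messages whose codewords agree on $J$, the operators $D_m^{J,t}$ are elements of one POVM. Thus $\sum_mD_m^{J,t}\le|\mathcal X|^{|J|}\mathbb 1$, and
$$\sum_mT_m\le4\kappa^{-2}\Gamma^2|\mathcal X|^{j+k}\,\mathbb 1=:e^{n\xi_n}\mathbb 1 .$$
Here $\xi_n$ converges to a limit $\xi(\gamma)$, and $\xi(\gamma)\to0$ as $\gamma\to0$.

*Step 4: the contradiction.* Let $U$ be a uniform message and $\mu$ any prior. The test $\sum_m|m\rangle\langle m|\otimes T_m$ accepts the joint state of message and outputs with probability at least $1-\lambda_n$. It accepts the product of the marginals with probability at most $e^{n\xi_n}/M$. Data processing, Lemma 12 and Theorem 6 yield
$$(1-\lambda_n)\,n(R-\xi_n)-\log2\le\inf_\mu I(U;B^nB^z)_\mu\le nC(\mathcal N),$$
where $z$ is the pilot string. If $\gamma$ is chosen with $\xi(\gamma)<R-C(\mathcal N)$, this is false for all $n$ beyond some $n_0$ that does not depend on the code. ∎

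## VI. Application: Communication under an Unknown Output Basis

We consider binary signals without a cost constraint, and take $\dim\mathcal H=\infty$.

**The rate loss.** Let $\Sigma$ be any nonempty set of spectra, each listed in decreasing order, and put
$$t_\infty=\lim_{d\to\infty}\sup_{\lambda\in\Sigma}\sum_{i>d}\lambda_i.$$
Let $\mathcal N^\Sigma$ consist of all channels whose two outputs have orthogonal supports and a common spectrum in $\Sigma$. Every member is noiseless, so (1) equals $\log2$. We claim that
$$C(\mathcal N^\Sigma)=(1-t_\infty)\log2 .\tag{8}$$

Let $t_d$ be the eigenvalue tail of a given member. If $\operatorname{tr}P\le d$, then after $\Lambda_P$ both outputs are erased with probability at least $t_d$. Convexity of $\chi$ in the channel gives $\chi_d\le(1-t_d)\log2$. Conversely, keeping the $d$ leading eigenvectors of both outputs produces an erasure channel, so $\chi_{2d}\ge(1-t_d)\log2$ for the uniform input. Theorem 7(a) now gives (8). In particular, (1) holds for $\mathcal N^\Sigma$ exactly when $\Sigma$ is tight.

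**The pilots must not be measured first.** For pure outputs, (8) gives capacity $\log2$. Suppose, however, that the pilot outputs in Definition 3 are replaced by the result of a finite-outcome measurement on them, which may depend on their labels. Then the worst-case information is zero for every $r$.

To see this, let the signals $\psi_0,\psi_1$ be independent uniformly random unit vectors in a $d$-dimensional subspace. For a unit vector $\varphi$ and a symmetric $k$-fold tensor $v$ over this subspace, the symmetric part of $\varphi\otimes v$ has squared norm at least $\|v\|^2/(k+1)$. The average of $|\psi_x\rangle\langle\psi_x|^{\otimes k}$ is the projector onto the symmetric subspace divided by $\binom{d+k-1}k$. It follows that
$$\mathbb E\,|\langle\varphi,\psi_x\rangle|^2\,|\langle v,\psi_x^{\otimes k}\rangle|^2\ge\frac1{d+k}\,\mathbb E\,|\langle v,\psi_x^{\otimes k}\rangle|^2 .$$
So, given $X_0$, the labels and the measurement result, the state of $B_0$ is at least $\mathbb 1/(d+r)$ on the subspace. It is therefore within trace distance $r/(d+r)$ of the maximally mixed state. Orthonormalizing $\psi_0,\psi_1$ changes the joint state by $o(1)$ as $d\to\infty$, and Carathéodory's theorem makes the prior finitely supported. By Lemma 5(a), the information tends to zero.

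**No fixed number of pilots suffices.** Fix $r$. Let $s=(q,f)$, where $q>r$ is prime and $f$ is a polynomial of degree at most $r$ over $\mathbb F_q$. On input $x$, the channel emits the classical symbol $(q,y,f(y)+x)$ with $y$ uniform in $\mathbb F_q$.

For uniformly random $f$, the value $f(y)$ is independent of $r$ pilots unless $y$ occurs among them. Hence $I_r(p)\le(r/q)\log2$ for every $q$, so $I_r(p)=0$. On the other hand, a growing number of pilots contains $r+1$ distinct points with probability tending to one, uniformly in $q$. These points determine $f$, so $C(\mathcal N)=\log2$ by Theorem 6.

The outputs have flat spectra of rank $q$, so $\chi_d\le(d/q)\log2$ and $\underline\chi=0$. The first inequality in (3) can thus be strict. By Theorem 7(a), closing this family under unitaries reduces its capacity from $\log2$ to zero. The capacity of a general compound channel is therefore not determined by its members up to unitary equivalence.

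## VII. Conclusion

We have determined the capacity of arbitrary classical-quantum compound channels under an additive cost constraint. The general formula contains a limit over the number of pilots, which cannot be cut off at any fixed value. It becomes single-letter for basis-free families and for families with tight spectra, and the second case extends the theorem of [1]. The strong converse was shown for finite input alphabets and maximal error. We leave open the corresponding questions for entanglement-assisted and quantum communication.
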